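# Sharp complexity bounds for the regularized central path of semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a solvable semidefinite program with no duality gap, the central path with barrier parameter $\mu$ and Tikhonov parameter $\mu^p$, $0<p<1$, leads to the projection of a given point onto the optimal set. We determine the cost of following this path. For singularity degree $d$, it takes $O(\log(1/\mu))$ Newton steps if $p\ge 2^d/(2^d+1)$ and a power of $1/\mu$ otherwise, with constants depending on the program. The threshold and the power are optimal, in the worst case, among methods that move along line segments in a wide neighborhood of the path. Curved steps do not remove the obstacle. For every fixed $p$ there are programs with data $0,\pm1$ on which doubly exponentially many rational arcs of polynomial degree are needed before constant accuracy is secured. We also characterize the regularization schedules that can be followed with polynomially many segments. Finally, approximating the projection is polynomial-time equivalent to exact semidefinite feasibility.

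**Keywords:** semidefinite program, projection, regularized central path, iteration complexity, singularity degree

## 1 Introduction

We write $S^n$ for the real symmetric matrices of order $n$, and $X\succeq0$ ($X\succ0$) when $X$ is positive semidefinite (definite). All spaces carry the trace inner product and its norm. Consider the semidefinite program (SDP)

$$
\min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\qquad \max\{\langle b,y\rangle:\ C-\mathcal A^*(y)\succeq0\},\tag{1}
$$

where $\mathcal A(X)=(\langle A^i,X\rangle)_{i=1}^m$ and the $A^i$ are linearly independent. We assume that both problems have solutions and that their optimal values agree. Let $\Sigma$ be the set of optimal pairs $z=(X,y)$. Fix an *anchor* $a=(Q,q)$, let $\bar z=(\bar X,\bar y)$ be its projection onto $\Sigma$, and put $D=\|a-\bar z\|$. For $a=0$ we obtain the least-norm solution.

Define

$$
K(z)=(C-\mathcal A^*(y),\ \mathcal A(X)-b),\qquad r_\epsilon(z,S)=K(z)+\epsilon(z-a)-(S,0).
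$$

The linear part $K_0$ of $K$ is skew-symmetric. The *regularized central path* consists of the solutions of

$$
r_\epsilon(z,S)=0,\qquad XS=\mu I,\qquad X,S\succ0,\tag{2}
$$

with $\epsilon=\mu^p$ and $0<p<1$. It was used to find least-norm solutions of linear programs in [Zhao and Li, 2002]. In [Lin, 2007] it was followed to the projection $\bar z$ for SDP; see also [Lin, 2010], and [Lin, 2008] for a high-order method for complementarity problems. To our knowledge, no iteration bound is known for this path. Polynomial bounds are available for proximal methods with a moving anchor and regularization of order $\mu$ [Pougkakiotis and Gondzio, 2022], but those methods are not designed to find $\bar z$.

The purpose of this paper is to find out what the selection of $\bar z$ costs. We need three notions.

A *schedule* is a function $\mu=\psi(\epsilon)>0$ such that $\psi(\epsilon)/\epsilon$ is nondecreasing and tends to $0$ as $\epsilon\to0$. The path above has the *power schedule* $\psi(\epsilon)=\epsilon^{1/p}$.

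For $\Gamma\ge1$ we use the neighborhood

$$
\mathcal W_\Gamma(\epsilon)=\{(z,S):\ X,S\succeq0,\ g_\epsilon(z,S)\le\Gamma\psi(\epsilon)\},\qquad g_\epsilon(z,S)=\langle X,S\rangle+\frac{\|r_\epsilon(z,S)\|^2}{2\epsilon}.
$$

It is very wide, since it imposes no centrality. A *$\Gamma$-trajectory* is a continuous curve $(z(t),S(t),\epsilon(t))$ with $(z(t),S(t))\in\mathcal W_\Gamma(\epsilon(t))$. It has $N$ *pieces of degree* $\nu$ if its time interval splits into $N$ intervals, on each of which $(z,S)$ stays on one curve $s\mapsto P(s)/w(s)$, where $P$ and $w$ are polynomials of degree at most $\nu$. Pieces of degree one lie on lines and are called *segments*. Taylor, Padé and ellipsoidal steps all fit this model. Once $\mu\le1$, the method of [Lin, 2007] traces a trajectory with one segment per iteration and $\Gamma=O(n)$. Indeed, Lemma 3.3 of that paper gives $\langle X,S\rangle\le2n\mu$ along each step, the residuals are $O(\mu)$, and each iteration lowers $\mu$ by a bounded factor.

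The matrices $\operatorname{diag}(X,C-\mathcal A^*(y))$ with $z\in\Sigma$ form a spectrahedron, defined by the constraints of (1) and the equation $\langle C,X\rangle=\langle b,y\rangle$. Its *singularity degree* is the least number of facial reduction steps needed to reach the smallest face containing it. This number is below $2n$.

We call (1) *regular* if $\Sigma=\{\bar z\}$, the matrices $\bar X$ and $\bar S=C-\mathcal A^*(\bar y)$ are nonzero with $\bar X+\bar S\succ0$, and the map

$$
(z,S)\mapsto(K(z)-(S,0),\ XS+SX)\tag{3}
$$

has a nonsingular derivative at $(\bar z,\bar S)$. The last condition follows from strict complementarity together with primal and dual nondegeneracy, which are generic [Alizadeh, Haeberly and Overton, 1997; 1998].

Our results are as follows. Unless stated otherwise, hidden constants may depend on the program, the anchor, $p$ and $\Gamma$.

1. **A sharp threshold.** Put $\gamma=2^{-d}$ for singularity degree at most $d$, put $\gamma=1$ for a regular program, and let $\kappa=\frac12(1-p-p\gamma)$. The power schedule can be followed down to $\mu$ in $O(\log(1/\mu))$ Newton steps if $\kappa\le0$, and in $O(\mu^{-\kappa})$ steps if $\kappa>0$ (Corollary 4.2). Every trajectory needs $\Omega(\mu^{-\kappa})$ segments on an explicit program for each $d\geq1$ (Theorem 5.4), and on every regular program for almost every anchor (Theorem 5.2).
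2. **A doubly exponential lower bound.** Fix $p$. On a program of order $2d$ with data $0,\pm1$, a trajectory needs $2^{\Omega(2^d/\nu^2)}/\sqrt\Gamma$ pieces of degree $\nu<2^{d-1}$ to cross a stretch that stays at constant distance from $\bar z$ (Theorem 5.5). For linear programs of polynomial size there is a singly exponential bound (Theorem 5.7).
3. **The tractable schedules.** For $D\le 2$, polynomially many segments always suffice if and only if $\epsilon/\psi(\epsilon)$ is polynomial in $\log(1/\epsilon)$ (Corollary 5.6). Such schedules still lead to $\bar z$.
4. **The problem itself.** Given rational data and a bound on $D$, approximating $\bar z$ is polynomial-time equivalent to exact semidefinite feasibility (Theorem 6.1).

The lower bounds in 1–3 concern methods that stay near the path. They are not lower bounds for solving (1).

Several ideas come from earlier work. Counting segments in a wide neighborhood is due to [Allamigeon et al., 2018; Allamigeon et al., 2022], who treat the unregularized path of a linear program; the hard examples there have exponential bit size. Exponentially long exact regularization paths were found in [Gärtner, Jaggi and Maria, 2012; Mairal and Yu, 2012]. An inverse-square-root dependence on the tolerated gap is known for approximate regularization paths [Mairal and Yu, 2012; Giesen et al., 2012]. Our Newton step adapts the primal step of [He et al., 1997]. Chains of squarings go back to Khachiyan; see [Sturm, 2000; Pataki and Touzov, 2021].

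Section 2 gives the algorithm, Section 3 shows that its steps can be carried out, and Section 4 proves convergence and the upper bounds. Section 5 contains the lower bounds and Section 6 the equivalence with exact feasibility.

## 2 Algorithm

We call $(z,S,\epsilon,\mu)$ *centered* if

$$
X\succ0,\qquad r_\epsilon(z,S)=0,\qquad \|X^{1/2}SX^{1/2}-\mu I\|\le\mu/32 .
$$

Then $S\succ0$ and $\langle X,S\rangle\le2n\mu$. At the current $X$, define for $w=(U,v)$

$$
J_{\epsilon,\mu}w=K_0w+\epsilon w+\mu(X^{-1}UX^{-1},0),
$$

$$
|w|_{\epsilon,\mu}^2=\frac{\langle w,J_{\epsilon,\mu}w\rangle}{\mu}=\|X^{-1/2}UX^{-1/2}\|^2+\frac\epsilon\mu\|w\|^2 .
$$

The second formula shows that $J_{\epsilon,\mu}$ is nonsingular. The *Newton step toward* $(\epsilon^+,\mu^+)$ solves

$$
J_{\epsilon^+,\mu^+}\Delta z=(\mu^+X^{-1}-S,0)+(\epsilon-\epsilon^+)(z-a)\tag{4}
$$

and moves to $z^+=z+\Delta z$ and $S^+=\mu^+(X^{-1}-X^{-1}\Delta XX^{-1})$, with parameters $(\epsilon^+,\mu^+)$.

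**Algorithm 1**

1. Find a centered point with parameters $\epsilon_0\ge1$ and $\mu_0\ge\psi(\epsilon_0)$. Put $\epsilon_k=2^{-k}\epsilon_0$ and $\mu_k=\psi(\epsilon_k)$ for $k\ge1$. Set $k=1$.
2. While $\mu>\mu_k$, take the Newton step toward $(\epsilon,\mu^+)$, where $\mu^+=\max\{\mu_k,(1-\frac1{10\sqrt n})\mu\}$.
3. While $\epsilon>\epsilon_k$, compute
$$
\sigma=|J_{\epsilon,\mu}^{-1}\,\epsilon(z-a)|_{\epsilon,\mu},\qquad \alpha=\min\Big\{\frac1{10},\ \frac1{8\sigma},\ 1-\frac{\epsilon_k}{\epsilon}\Big\},
$$
and take the Newton step toward $((1-\alpha)\epsilon,\mu)$.
4. Increase $k$ by one and return to step 2.

Steps 2 and 3 form *stage* $k$. Each Newton step needs at most two linear solves. The algorithm does not use $D$ or the singularity degree.

## 3 Feasibility of the algorithm

We begin with two lemmas. Write $J=J_{\epsilon,\mu}$ and $|\cdot|=|\cdot|_{\epsilon,\mu}$. If $v=J^{-1}f$, then $\mu|v|^2=\langle v,f\rangle$. The Cauchy–Schwarz inequality therefore gives

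$$
|J^{-1}(R,0)|\le\|X^{1/2}RX^{1/2}\|/\mu,\qquad |J^{-1}\epsilon w|\le|w|.\tag{5}
$$

**Lemma 3.1** *Take a Newton step from a centered point, and let $V=X^{-1/2}\Delta XX^{-1/2}$. If $\|V\|\le0.175$, the new point is centered.*

**Proof.** Equation (4) and $r_\epsilon(z,S)=0$ give $r_{\epsilon^+}(z^+,S^+)=0$. We have $X^+=X^{1/2}(I+V)X^{1/2}\succ0$, and $X^+S^+$ is similar to $\mu^+(I-V^2)$. Hence $\|(X^+)^{1/2}S^+(X^+)^{1/2}-\mu^+I\|\le\mu^+\|V\|^2\le\mu^+/32$. ■

Put $h(z)=\frac12\|z-a\|^2$ and $e(z)=\min\{D,\operatorname{dist}(z,\Sigma)\}$. The next lemma refines the computation in Lemma 4.1 of [Lin, 2007].

**Lemma 3.2** *At a centered point,*

$$
-De(z)\le h(z)-h(\bar z)\le\frac{2n\mu}\epsilon,\qquad \|z-\bar z\|^2\le\frac{2n\mu}\epsilon+D\operatorname{dist}(z,\Sigma).
$$

**Proof.** Let $\bar S=C-\mathcal A^*(\bar y)$, so that $K(\bar z)=(\bar S,0)$ and $\langle\bar X,\bar S\rangle=0$. Since $K_0$ is skew,

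$$
\epsilon\langle z-a,z-\bar z\rangle=\langle X-\bar X,S-\bar S\rangle\le\langle X,S\rangle\le2n\mu .
$$

Moreover,

$$
\langle z-a,z-\bar z\rangle=h(z)-h(\bar z)+\tfrac12\|z-\bar z\|^2=\|z-\bar z\|^2-\langle a-\bar z,z-\bar z\rangle .
$$

Since $\langle a-\bar z,z^*-\bar z\rangle\le0$ for all $z^*\in\Sigma$, we have $\langle a-\bar z,z-\bar z\rangle\le D\operatorname{dist}(z,\Sigma)$. These relations and $h(\bar z)-h(z)\le D^2/2$ give all three inequalities. ■

### 3.1 Step 1

Take

$$
\epsilon_0=1+100\big(\|C-\mathcal A^*(q)\|+\|\mathcal A^*(b)\|+\|\mathcal A^*\mathcal A(I)\|\big)
$$

and $\tau=\max\{1+100\|Q\|,\sqrt{\psi(\epsilon_0)/\epsilon_0}\}$. Set $X=\tau I$ and $\mu_0=\epsilon_0\tau^2$, and determine $y$ and $S$ from $r_{\epsilon_0}=0$. Then

$$
\frac{\tau S}{\mu_0}-I=\frac{C-\mathcal A^*(q)}{\epsilon_0\tau}-\frac{\mathcal A^*(b)}{\epsilon_0^2\tau}+\frac{\mathcal A^*\mathcal A(I)}{\epsilon_0^2}-\frac Q\tau
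$$

has norm at most $1/50$, so the point is centered.

### 3.2 Step 2

By (4) and (5), applied with $\mu^+$,

$$
\|V\|\le\frac{\|X^{1/2}SX^{1/2}-\mu^+I\|}{\mu^+}\le\frac{1/32+1/10}{9/10}<0.175 .
$$

So the iterates remain centered. In stage $k$, step 2 takes at most $1+10\sqrt n\ln(\mu_{k-1}/\mu_k)$ Newton steps.

### 3.3 Step 3

Let $\eta_k=\mu_k/\epsilon_k$, and let $e_k$ be the value of $e(z)$ when step 3 of stage $k$ begins.

**Lemma 3.3** *In step 3 the iterates remain centered, and at most $7+35\sqrt n+25\sqrt{De_k/\eta_k}$ Newton steps are taken.*

**Proof.** Since $J_{\epsilon^+,\mu}=J-\alpha\epsilon I$, equation (4) reads

$$
J\Delta z=(\mu X^{-1}-S,0)+\alpha\epsilon(z-a)+\alpha\epsilon\Delta z.\tag{6}
$$

Let $\lambda=|\Delta z|$. By (5), $\lambda$ and $\alpha\sigma$ differ by at most $1/32+\lambda/10$. Hence $\|V\|\le\lambda<0.175$, and Lemma 3.1 applies. Also $\lambda\ge1/12$ when $\alpha\sigma=1/8$.

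Let $\Delta h=h(z^+)-h(z)$. Take the inner product of (6) with $\Delta z$, and use

$$
\langle z-a,\Delta z\rangle+\|\Delta z\|^2=\Delta h+\tfrac12\|\Delta z\|^2,\qquad \epsilon\|\Delta z\|^2\le\mu\lambda^2 .
$$

We obtain

$$
\alpha\frac\epsilon\mu\,\Delta h\ge0.95\lambda^2-\frac\lambda{32}.\tag{7}
$$

Throughout step 3 we have $\eta_k/2\le\mu/\epsilon\le\eta_k$. A step that does not reach $\epsilon_k$ is of one of two kinds.

- If $\alpha\sigma=1/8$, the right side of (7) is at least $1/300$, so $\Delta h\ge\eta_k/(600\alpha)$.
- Otherwise $\alpha=1/10$. Minimizing the right side of (7) over $\lambda$ gives $\Delta h\ge-\eta_k/300$. There are at most six such steps, since $0.9^7<1/2$.

Suppose an initial run of these steps contains $N$ of the first kind. Their values of $\alpha$ sum to at most $\ln2<1$, so their values of $1/\alpha$ sum to at least $N^2$. By Lemma 3.2, $h$ increases by at most $De_k+2n\eta_k$ during the run. Therefore

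$$
\frac{N^2\eta_k}{600}-\frac{\eta_k}{50}\le De_k+2n\eta_k ,
$$

which gives $N\le35\sqrt n+25\sqrt{De_k/\eta_k}$. ■

The algorithm belongs to the class to which our lower bounds apply.

**Lemma 3.4** *From stage 2 on, the polygon through the iterates is a $2n$-trajectory.*

**Proof.** Interpolate $z$, $S$ and $\epsilon$ linearly along a step that starts at $(z,S,\epsilon,\mu)$. Both endpoints, and hence all points of the step, satisfy $X(t)\preceq\frac65X$ and $S(t)\preceq\frac65\mu X^{-1}$. The residual is $t(1-t)(\epsilon-\epsilon^+)\Delta z$. It vanishes in step 2, and in step 3 its norm is at most $\sqrt{\epsilon\mu}/40$. Thus

$$
g_{\epsilon(t)}\le\tfrac{36}{25}n\mu+\tfrac{\mu}{1600}\le2n\mu\le2n\psi(\epsilon(t)).\qquad■
$$

## 4 Convergence

We use the error bound of [Sturm, 2000, Theorem 3.3]. Let a nonempty spectrahedron $\mathcal F=\{Z\in\mathcal V:Z\succeq0\}$, with $\mathcal V$ affine, have singularity degree at most $d$. Then on each bounded set of matrices $Z\succeq0$,

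$$
\operatorname{dist}(Z,\mathcal F)=O\big(\operatorname{dist}(Z,\mathcal V)^{2^{-d}}\big).
$$

**Theorem 4.1** *For every schedule, the iterates of Algorithm 1 converge to $\bar z$. If the singularity degree is at most $d$, they satisfy*

$$
\operatorname{dist}(z,\Sigma)=O(\epsilon^{2^{-d}}),\qquad \|z-\bar z\|^2=O(\mu/\epsilon+\epsilon^{2^{-d}}).\tag{8}
$$

*The first $k$ stages take at most*

$$
10\sqrt n\ln\frac{\mu_0}{\mu_k}+43k\sqrt n+25\sum_{j=1}^k\sqrt{\frac{De_j\,\epsilon_j}{\mu_j}}\tag{9}
$$

*Newton steps.*

**Proof.** The count follows from Section 3.2 and Lemma 3.3. In stage $k\ge2$ we have $\mu/\epsilon\le\eta_{k-1}$, which tends to $0$. By Lemma 3.2 the iterates are bounded. Consequently $K(z)-(S,0)=-\epsilon(z-a)=O(\epsilon)$, and

$$
\langle C,X\rangle-\langle b,y\rangle=\langle K(z),z\rangle=\langle X,S\rangle-\epsilon\langle z-a,z\rangle=O(\epsilon).
$$

Apply the error bound to $\operatorname{diag}(X,S)$. Since $\mathcal A^*$ is injective, this gives the first estimate in (8). Lemma 3.2 gives the second, and hence convergence. ■

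**Corollary 4.2** *Use the power schedule. Let $\gamma=2^{-d}$ if the singularity degree is at most $d$, or $\gamma=1$ if (1) is regular, and let $\kappa=\frac12(1-p-p\gamma)$. The number of Newton steps needed to reach barrier parameter $\mu$ is at most*

- *$c\sqrt n\ln(1/\mu)+O(1)$, with an absolute constant $c$, if $\kappa<0$;*
- *$O(\ln(1/\mu))$ if $\kappa=0$;*
- *$O(\mu^{-\kappa})$ if $\kappa>0$.*

**Proof.** For $\gamma=2^{-d}$, estimate (8) shows that the $j$-th term of the sum in (9) is $O(\mu_j^{-\kappa})$.

If (1) is regular, then $\|XS\|=O(\sqrt{\langle X,S\rangle})=O(\sqrt\mu)$, so the map (3) has value $O(\epsilon+\sqrt\mu)$ at the iterates. By the inverse function theorem, $e_j=O(\epsilon_j+\sqrt{\mu_j})$. The $j$-th term is then $O(\mu_j^{-\kappa}+\mu_j^{-\kappa/2})$.

In both cases the $\mu_j$ decrease geometrically, and summation gives the result. ■

A much smaller regularization gives a bound that is uniform in the data.

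**Corollary 4.3** *Let $R\ge\max\{1,D\}$ and $\psi(\epsilon)=R^2\epsilon/\ln(3+1/\epsilon)$. The iterates converge to $\bar z$. For $\epsilon_k\le1$, put $\Lambda=\ln(3\mu_0/\epsilon_k)$. After $O((\sqrt n+\sqrt\Lambda)\Lambda)$ Newton steps, with an absolute constant, the iterate satisfies*

$$
\|K(z)-(S,0)\|\le3\sqrt nR\epsilon_k,\qquad\langle X,S\rangle\le2nR^2\epsilon_k .
$$

**Proof.** Use $e_j\le D\le R$ in (9). At the end of stage $k$, Lemma 3.2 gives $\|z-a\|^2\le D^2+4nR^2$. ■

The expense in Corollary 4.2 is caused by the route. Suppose a final value $\epsilon=\epsilon_k$ is fixed in advance. We may reach it as in Corollary 4.3 and then use step 2 alone to lower $\mu$ to $\epsilon^{1/p}$. This reaches a centered point with the same parameters as the power schedule, in a number of steps polynomial in $n$ and $\Lambda$. We show next that no method staying near the path can do the same.

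## 5 Lower bounds

A trajectory that passes from $\epsilon'$ to $\epsilon''<\epsilon'$ contains a part that does so with $\epsilon(t)\in[\epsilon'',\epsilon']$. We always restrict to such a part. We also use the standard fact that, on a rational curve of degree at most $\nu$, any two coordinates satisfy a nonzero polynomial equation of total degree at most $\nu$.

**Lemma 5.1** *Let $X,S,X',S'\succeq0$ with $\langle X',S'\rangle=0$, and put $r'=r_\epsilon(z',S')$. Then*

$$
\frac\epsilon2\|z-z'\|^2+\langle X,S'\rangle+\langle r',z-z'\rangle\le g_\epsilon(z,S).
$$

**Proof.** With $r=r_\epsilon(z,S)$, skewness of $K_0$ gives

$$
\epsilon\|z-z'\|^2-\langle r-r',z-z'\rangle=\langle X-X',S-S'\rangle\le\langle X,S\rangle-\langle X,S'\rangle .
$$

Now use $\langle r,z-z'\rangle\le\|r\|^2/(2\epsilon)+\frac\epsilon2\|z-z'\|^2$. ■

### 5.1 Regular programs

**Theorem 5.2** *Let (1) be regular, and fix a schedule and $\Gamma$. For every anchor outside a proper affine subspace, each $\Gamma$-trajectory from $\epsilon$ to $\epsilon/2$ has $\Omega(\epsilon/\sqrt{\psi(\epsilon)})$ segments as $\epsilon\to0$. For the power schedule this is $\Omega(\mu^{p-1/2})$.*

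**Proof.** By the implicit function theorem there is an analytic curve $(z_s,S_s)$ through $(\bar z,\bar S)$ at $s=0$ with $r_s(z_s,S_s)=0$ and $X_sS_s+S_sX_s=0$. We have $X_s+S_s\succ0$ and $(X_s+S_s)^2=(X_s-S_s)^2$. So $X_s$ and $S_s$ are the positive and negative parts of the nonsingular matrix $X_s-S_s$. The orthogonal projector $P_s$ onto the range of $X_s$ is analytic, and $S_s\succeq c(I-P_s)$ for some $c>0$ and all small $s$.

We claim that $\dot P\bar X\ne0$ for all anchors outside a proper affine subspace, where dots denote derivatives at $s=0$. Differentiating $(I-P_s)X_s=0$ gives $\dot P\bar X=(I-P_0)\dot X$. The pair $(\dot z,\dot S)$ is the unique solution of

$$
K_0\dot z-(\dot S,0)=a-\bar z,\qquad \dot X\bar S+\bar S\dot X+\bar X\dot S+\dot S\bar X=0,
$$

so it is linear in $a-\bar z$. For a skew matrix $W$, the choice $\dot X=W\bar X-\bar XW$, $\dot S=W\bar S-\bar SW$, $\dot y=0$ solves the second equation, and it solves the first for a suitable $a$. Then $(I-P_0)\dot X=(I-P_0)W\bar X$. This is nonzero for some $W$, because $0<\operatorname{rank}\bar X<n$. The claim follows.

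By Lemma 5.1, a point of the trajectory with parameter $s\in[\epsilon/2,\epsilon]$ satisfies

$$
\tfrac s2\|z-z_s\|^2+\langle X,S_s\rangle\le\Gamma\psi(s).
$$

In particular $X\to\bar X$ uniformly as $\epsilon\to0$.

Let $X_1$ belong to an endpoint of a segment, with parameter $s_1$, and let the midpoint have parameter $s$. Since $X_1$ is at most twice the midpoint matrix, both $\langle X_1,S_s\rangle$ and $\langle X_1,S_{s_1}\rangle$ are at most $2\Gamma\psi(\epsilon)$. Therefore

$$
\|(P_s-P_{s_1})X_1^{1/2}\|\le\|(I-P_s)X_1^{1/2}\|+\|(I-P_{s_1})X_1^{1/2}\|=O(\sqrt{\psi(\epsilon)}).
$$

The left side equals $|s-s_1|\,(\|\dot P\bar X^{1/2}\|+o(1))$. So the parameters at the two ends of a segment differ by $O(\sqrt{\psi(\epsilon)})$. ■

### 5.2 Programs of singularity degree $d$

For $d\ge1$, let $E_d$ be the program with $n=2d$, $m=d$, $b=0$ and

$$
C-\mathcal A^*(y)=G(y):=\bigoplus_{j=1}^d\begin{pmatrix}1&y_j\\y_j&y_{j-1}\end{pmatrix},\qquad y_0:=0 .
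$$

Write $X^{[j]}$ for the $j$-th diagonal block of $X$. The anchor has $q=(0,\dots,0,1)$ and $Q^{[1]}_{22}=-1$, and all other entries of $Q$ are zero.

The pair $z=0$ is optimal with no gap. A first facial reduction step uses $\sum_jX^{[j]}_{11}+S^{[1]}_{22}=0$. For $j=2,\dots,d$, step $j$ uses $X^{[j]}_{22}+S^{[j]}_{22}=0$, which holds because the $(1,2)$ entries of block $j-1$ vanish on the current face. The last face contains $\operatorname{diag}(-Q,G(0))$ in its relative interior. Thus the singularity degree is at most $d$, and $\Sigma=\{(-tQ,0):t\ge0\}$. Hence $\bar z=0$ and $D=\sqrt2$.

**Lemma 5.3** *Let $(z,S)\in\mathcal W_\Gamma(\epsilon)$ for $E_d$. Put $\theta=\epsilon^{2^{-d}}$ and $\omega=\Gamma\psi(\epsilon)/\epsilon$, and suppose that $\theta\le1/64$ and $\omega\le\theta/4$. Then:*

1. *$\theta/2\le y_d\le3\theta$, and $|y_j|\le3\theta$ for all $j$;*
2. *$S^{[j]}_{11}\ge1/2$, and $u_j:=S^{[j]}_{12}/S^{[j]}_{11}$ satisfies $|u_j-y_j|\le4\epsilon$;*
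3. *$\langle X^{[j]},S^{[j]}\rangle\le\omega\epsilon$ and $\xi_j:=X^{[j]}_{22}\ge\epsilon/(48\theta)$;*
4. *$|y_{d-\ell}-y_d^{2^\ell}|\le2\omega+8\epsilon$ for $1\le\ell<d$.*

**Proof.** Let $\hat y_j=\epsilon^{2^{-j}}$. Apply Lemma 5.1 with $z'=(0,\hat y)$ and $S'=G(\hat y)-\epsilon Q\succeq0$, for which $r'=(0,\epsilon(\hat y-q))$. Since $\|\hat y\|^2\le2\theta^2$, we get

$$
\tfrac12\|z\|^2\le y_d-\theta+\tfrac12\|\hat y\|^2+\omega\le y_d-\tfrac\theta2 .
$$

Hence $y_d\ge\theta/2$ and $\|X\|^2\le2y_d-y_d^2\le1$.

The residual $r=r_\epsilon(z,S)$ has norm at most $\epsilon\sqrt{2\omega}$. It follows that $\|S-G(y)\|\le3\epsilon$, and so

$$
y_j^2\le(1+3\epsilon)(y_{j-1}+3\epsilon).
$$

Induction gives $|y_j|\le3\hat y_j\le 3\theta$. This proves 1, and 2 follows from $\|S-G(y)\|\le3\epsilon$. Since $\epsilon\le\theta^2$, we also have $|u_j|\le4\theta$.

Outside the diagonal blocks, $S$ equals $\epsilon X$ minus the matrix part of $r$. These entries contribute at least $-\|r\|^2/(4\epsilon)$ to $\langle X,S\rangle$. Therefore

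$$
\sum_j\langle X^{[j]},S^{[j]}\rangle\le g_\epsilon(z,S)\le\omega\epsilon .
$$

Put $\beta_j=-X^{[j]}_{12}$ and $f_j(u)=(1,u)X^{[j]}(1,u)^T$, and let $s_j=S^{[j]}_{22}-S^{[j]}_{12}u_j\ge0$ be the Schur complement. Then

$$
S^{[j]}_{11}f_j(u_j)+\xi_js_j=\langle X^{[j]},S^{[j]}\rangle\le\omega\epsilon.\tag{10}
$$

Since $X^{[j]}\succeq0$, we have $(\beta_j-\xi_ju_j)^2\le\xi_jf_j(u_j)\le2\omega\epsilon\xi_j$. Hence

$$
\beta_j\le4\theta\xi_j+\sqrt{2\omega\epsilon\xi_j}\le6\theta\xi_j+\epsilon/16 .
$$

With $\xi_{d+1}:=\epsilon$, the $j$-th entry of the vector part of $r$ is $2\beta_j-\xi_{j+1}+\epsilon y_j$. If $\xi_{j+1}\ge\epsilon$, then

$$
2\beta_j\ge\epsilon(1-3\theta-\sqrt{2\omega})\ge3\epsilon/8,
$$

and so $\xi_j\ge\epsilon/(48\theta)\ge\epsilon$. Backward induction proves 3.

Now (10) gives $s_j\le\omega$. Also $|S^{[j]}_{12}u_j-y_j^2|\le3\epsilon|u_j|+4\epsilon|y_j|\le\epsilon$. Thus $|y_{j-1}-y_j^2|\le\omega+4\epsilon$. Squaring is $\frac12$-Lipschitz on $[-\frac14,\frac14]$, and iteration gives 4. ■

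**Theorem 5.4** *Fix any schedule, and let $\epsilon_1\le64^{-2^d}$. Every $\Gamma$-trajectory for $E_d$ from $\epsilon_1$ to $16^{-2^d}\epsilon_1$ has at least*

$$
\frac1{110}\sqrt{\frac{\epsilon_1^{1+2^{-d}}}{\Gamma\psi(\epsilon_1)}}
$$

*segments. For the power schedule, reaching $\mu$ therefore takes $\Omega(\mu^{-\kappa})$ segments, where $\kappa=\frac12(1-p-p2^{-d})$.*

**Proof.** Let $\theta_1$ and $\omega_1$ be the values of $\theta$ and $\omega$ at $\epsilon_1$. If $\omega_1>\theta_1/64$, the bound is less than one. Otherwise Lemma 5.3 applies along the whole trajectory, since there $\theta_1/16\le\theta\le\theta_1$ and $\omega\le\omega_1$. The coordinate $y_d$ falls from at least $\theta_1/2$ to at most $3\theta_1/16$. Hence $u_d$ falls by at least $5\theta_1/16-8\epsilon_1\ge3\theta_1/16$.

Let $u'$ and $u''$ be the values of $u_d$ at the ends of a segment, and let $(z,S)$ be its midpoint, with parameter $\epsilon$. The block $S^{[d]}$ is the average of the two end blocks, so

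$$
S^{[d]}\succeq\tfrac14\big[(1,u')^T(1,u')+(1,u'')^T(1,u'')\big].
$$

Therefore

$$
\omega\epsilon\ge\tfrac14\big(f_d(u')+f_d(u'')\big)\ge\tfrac18\xi_d(u'-u'')^2\ge\frac{\epsilon(u'-u'')^2}{384\,\theta}.
$$

So $|u'-u''|\le20\sqrt{\omega_1\theta_1}$, and at least $\frac3{320}\sqrt{\theta_1/\omega_1}$ segments are needed. ■

Theorems 5.2 and 5.4 match Corollary 4.2. We now allow curved pieces.

**Theorem 5.5** *Use the power schedule, and put $c_p=\min\{1,1/p-1\}$. Let $1\le\nu<2^{d-1}$. Every $\Gamma$-trajectory for $E_d$ from $64^{-2^d}$ to $1024^{-2^d}$ has at least*

$$
\frac{2^{3c_p2^d/\nu^2}}{8000\sqrt\Gamma}
$$

*pieces of degree $\nu$. If $\Gamma\,64^{-c_p2^d}\le2^{-12}$, every point of the trajectory with parameter in this range is at distance at least $2^{-11}$ from $\bar z$.*

**Proof.** Let $\epsilon_1=64^{-2^d}$, let $\omega_1$ be the value of $\omega$ at $\epsilon_1$, and put $\zeta=2\omega_1+8\epsilon_1$ and $M=2\nu^2$. We show that there are at least $\zeta^{-1/M}/2300$ pieces. The stated bound then follows from $\zeta\le10\Gamma\,2^{-6c_p2^d}$.

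If $\omega_1>2^{-12}$, there is nothing to prove. Otherwise Lemma 5.3 applies along the trajectory. It gives $y_d\ge2^{-11}$, which is the last assertion. It also shows that $y_d$ falls by at least $5/1024$.

Let $2^\ell$ be the least power of two exceeding $\nu$, so that $\ell<d$ and $2^\ell\le2\nu$. On a given piece, $F(y_d,y_{d-\ell})=0$ for a polynomial $F$ of degree at most $\nu$. Normalize $F$ so that the absolute values of its coefficients sum to one.

Put $\varphi(s)=F(s,s^{2^\ell})$. Since $\nu<2^\ell$, different monomials of $F$ give different powers of $s$. So $\varphi$ has the same coefficients as $F$, and its degree is at most $M$. The partial derivatives of $F$ are bounded by one on $[-\frac14,\frac14]^2$. By part 4 of Lemma 5.3, $|\varphi|\le\zeta$ on the interval of values that $y_d$ takes on the piece.

Let this interval, which lies in $[0,1]$, have length $\Delta>0$. Interpolate $\varphi$ at $M+1$ equally spaced points of it. Bounding the coefficient sums of the Lagrange polynomials gives

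$$
1\le\zeta\sum_{i=0}^M\frac{2^M}{(\Delta/M)^M\,i!\,(M-i)!}=\zeta\,\frac{(4M/\Delta)^M}{M!}\le\zeta\Big(\frac{11}\Delta\Big)^M .
$$

Thus $\Delta\le11\zeta^{1/M}$. The intervals must cover a length of $5/1024$, which proves the claim. ■

For fixed $p$, the bound is doubly exponential in $d$ even when $\Gamma$ is exponential in $d$ and $\nu$ is as large as $2^{d/3}$.

**Corollary 5.6** *For a schedule $\psi$, the following are equivalent.*

(a) *On $(0,\frac12]$, the ratio $\epsilon/\psi(\epsilon)$ is bounded by a polynomial in $\ln(1/\epsilon)$.*

(b) *There is a polynomial $\pi$ such that, for every program and anchor with $D\le2$ and every $\epsilon<\frac12$, some $2n$-trajectory from $\frac12$ to $\epsilon$ has at most $\pi(n,\ln(1/\epsilon))$ segments.*

**Proof.** Assume (a). By Lemma 3.4, the part of Algorithm 1 between $\frac12$ and $\epsilon$ is a $2n$-trajectory. It meets $O(\ln(1/\epsilon))$ stages. In these stages $\mu$ stays between $\psi(\epsilon/2)$ and $\psi(1)$, and $\eta_k\geq\psi(\epsilon/2)/(\epsilon/2)$. Section 3.2 and Lemma 3.3 give (b).

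Assume (b). Theorem 5.4 with $\epsilon_1=64^{-2^d}$ bounds $\epsilon_1/\psi(\epsilon_1)$ by a polynomial in $2^d$. For a general $\epsilon$, take the least $d\geq1$ with $64^{-2^d}\le\epsilon$ and use the monotonicity of $\psi(\epsilon)/\epsilon$. ■

### 5.3 Linear programs

Linear programs are the instances of (1) with diagonal data. They give a singly exponential bound, already for the least-norm solution.

**Theorem 5.7** *Fix $p$ and use the power schedule with $a=0$. For all $d\ge2$ and $\Gamma\geq1$ there is a linear program with $n=3d+2$, whose entries have bit size $O(L)$ with $L=O(d^2+\ln\Gamma)$, on which every $\Gamma$-trajectory from $2^{1-L}$ to $2^{-L}/3$ has at least $(2^d-2)/\nu$ pieces of degree $\nu$. The hidden constants depend only on $p$.*

**Proof.** Let $T(s)=|2s-1|$. Use dual variables $y_j=4^{-j}(x_j+1)$ for $0\le j\le d$, with the constraints

$$
0\le x_0\le1,\qquad T(x_{j-1})\le x_j\le1\quad(1\le j\le d),
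$$

and with objective $\langle b,y\rangle=2^{-L}y_0$.

Let $\hat y$ be the feasible point nearest to $b/\epsilon$. With $\tau=2^{-L}/\epsilon\in[\frac12,3]$, it minimizes

$$
\tfrac12\sum_j16^{-j}(x_j+1)^2-\tau(x_0+1).
$$

Suppose that $x_j>T(x_{j-1})$ at $\hat y$. Lower $x_j$ by a small $t>0$, and raise each later $x_i$ to $\min\{1,x_i+2^{i-j}t\}$. This preserves feasibility. It gains at least $16^{-j}t$ and loses at most $\frac27\,16^{-j}t$, a contradiction.

Hence $x_j=T^j(x_0)$ at $\hat y$. Along this curve the terms with $j\ge1$ form a $\frac27$-Lipschitz function of $x_0$. So $x_0=0$ when $\tau=\frac12$, and $x_0=1$ when $\tau=3$.

The nearest-point problem has a multiplier vector $\lambda\ge0$ supported on linearly independent active constraints. By Cramer's rule, $\|\lambda\|\le2^{O(d^2)}$. Apply Lemma 5.1 with $X'=\epsilon\operatorname{diag}(\lambda)$, $y'=\hat y$ and $S'=C-\mathcal A^*(\hat y)$, for which $r'=(\epsilon X',0)$. Every point of $\mathcal W_\Gamma(\epsilon)$ then satisfies

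$$
\|y-\hat y\|\le\sqrt{2\Gamma\epsilon^{1/p-1}}+2\epsilon\|\lambda\| .
$$

Choose $L$ so that this is at most $2^{-3d-4}$. Along the trajectory, each $x_j$ is within $2^{-d-4}$ of its value at $\hat y$. Hence $|x_d-T^d(x_0)|\le1/8$, and $x_0$ runs from at most $2^{-d-4}$ to at least $1-2^{-d-4}$.

The values $T^d(i2^{-d})$ alternate between $1$ and $0$. So for each $c\in(\frac18,\frac78)$, the curve $(x_0,x_d)$ meets the line $x_d=c$ in at least $2^d-2$ distinct points. Choose $c$ so that none of the polynomials defining the pieces vanishes identically on this line. Each piece then contains at most $\nu$ of these points. ■

## 6 Hardness of the projection

*Exact semidefinite feasibility* asks whether a rational linear matrix inequality has a real solution. It is not known to lie in P, or even in NP. By Proposition 1 of [Meiburg, 2026], it is polynomial-time many-one equivalent to *strict* feasibility, which asks whether a rational affine pencil takes a positive definite value. The theorem below is a short consequence of that result.

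**Theorem 6.1** *Consider the following problem. Given a rational program (1) satisfying our standing assumption, a rational anchor, a bound $R\ge D$ and $\delta>0$, all in binary, find a rational point within $\delta$ of $\bar z$. This problem is polynomial-time Turing equivalent to exact semidefinite feasibility. It remains so when $a=0$, $R=1$, $\delta=1/10$, both problems in (1) are strictly feasible, and a rational optimal pair is supplied.*

**Proof.** The set $\Sigma$ and the condition $\|z-a\|^2\le t$ are described by rational linear matrix inequalities. With a feasibility oracle, binary search finds $t\in[D^2,D^2+\delta^2/4]$. Every $z\in\Sigma$ with $\|z-a\|^2\le t$ satisfies $\|z-\bar z\|^2\le t-D^2\le\delta^2/4$. Bisecting the coordinates one after another locates such a point within $\delta/2$.

Conversely, the pencil $B_0+\sum_ix_iB_i$ is strictly feasible exactly when the subspace $\mathcal L\subset S^N$ spanned by $B_0\oplus1$ and the $B_i\oplus0$ contains a positive definite matrix. Let $n=N+2$. For $X\in S^n$, let $Y$ be its leading $N\times N$ block and let $\tau=X_{N+1,N+1}$. Consider

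$$
\min\{\tau:\ Y-\tau I\perp\mathcal L,\ \operatorname{tr}X=1,\ X\succeq0\},
$$

with the orthogonality condition written in a basis of $\mathcal L$.

The matrix $I/n$ is strictly feasible, and the trace constraint makes the dual strictly feasible. The matrix $X^\circ=\operatorname{diag}(0,\dots,0,1)$ and $y=0$ form an optimal pair, so $D\le1$ for $a=0$.

If $\mathcal L$ contains a positive definite matrix, every optimal $X$ has $Y=0$. Then $\bar X=X^\circ$ and $\|\bar X\|=1$. Otherwise, by separation, there is $Y\succeq0$ orthogonal to $\mathcal L$ with $\operatorname{tr}Y=\frac12$. Then $\operatorname{diag}(Y,0,\frac12)$ is optimal, so $\|\bar X\|\le1/\sqrt2$. An approximation of $\bar X$ within $1/10$ distinguishes the two cases. ■
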